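# Transformer in Causal Transformer: A Tight Bound for High-Accuracy Two-Step Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The TinT construction of Panigrahi et al. (2023) fine-tunes an internal transformer in one forward pass. It reads its training tokens through a bidirectional mask, which decoder-only models lack. We determine the cost of removing this mask when a fixed architecture must reach arbitrary accuracy on real-valued embeddings.

Consider two gradient steps on $T$ tokens for a GPT-2 model of dimension $D$, with more than $D$ vocabulary words. For almost every choice of its weights, a causal simulator that answers directly after a one-token test input must cache at least $(T-4)(D-1)/4$ numbers *per token*. Copying the whole context into one token costs only $T(D+1)$. With a bidirectional mask, or with only one step, a cost independent of $T$ suffices.

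The lower bound holds for dot-product attention at any depth, with infinite precision, unbounded weights, and arbitrary o-minimal token-wise maps. It gives a positive error floor, but no numerical value for that floor.

## 1 Introduction

> **A causal simulator cannot do much better than copying its context.**
>
> **Theorem 1.1.** Fix a two-step fine-tuning problem for the GPT-2 architecture, with $T\ge5$ real embeddings of dimension $D$ (§2.1). Let $F_\theta$ be its output from initial weights $\theta$. The following holds for every $\theta$ outside a closed set of measure zero.
>
> Suppose a causal simulator (§2.2) has cache width $W$, has $r$ positions from the last training token onward, and
> $$rW<\tfrac12(T-4)(D-1).$$
> Then for every box $Q$ of inputs there is an $\varepsilon>0$ such that, for all simulator weights $w$, the output $G_w$ satisfies
> $$\Pr_{x\sim\mathrm{Unif}(Q)}\big[\,|G_w(x)-F_\theta(x)|>\varepsilon\,\big]>\varepsilon .$$

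One explanation of in-context learning is that a large transformer, the *simulator*, trains a smaller *auxiliary* model on its prompt. Panigrahi et al. (2023) showed that the auxiliary model can itself be a transformer. Their simulator, TinT, has only four times the auxiliary embedding dimension, and they suggest that pre-trained language models might contain similar subroutines.

For this suggestion to reach decoder-only models, the construction must survive a causal mask. Panigrahi et al. introduce the bidirectional mask so that each token can see its label. There is a second reason to need it. The first update depends on the last training token, and the second step must revisit every earlier token with the updated weights. Under a causal mask, the earlier positions never see those weights.

Theorem 1.1 shows that no depth and no choice of weights avoids this obstacle at high accuracy, even when the labels are known in advance. Take $D=768$, $T=1000$ and $r=2$. The theorem requires $W\ge190{,}983$. The architecture of OPT-1.3B, which Panigrahi et al. use as a baseline of similar size to TinT, has $W=98{,}304$.

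The argument is arranged as follows.

1. Section 2 fixes the model and gives the upper bounds.
2. Section 3 describes what the last positions can learn from the cache.
3. Section 4 introduces *exponential rank*, which bounds the cache from below even as the simulator's weights diverge.
4. Section 5 shows that two-step fine-tuning has large exponential rank, and deduces Theorem 1.1.

The remaining proofs are in the appendix.

## 2 Modeling Considerations

### 2.1 Auxiliary model and input structure

The auxiliary model has the GPT-2 architecture. It consists of $L\ge1$ pre-norm blocks of dimension $D\ge2$, a final layer normalization, and a linear head over $V>D$ words. Each attention and MLP sublayer ends in an affine projection, which is added to the residual stream. The activation is the tanh form of GeLU used by GPT-2, or SiLU. Layer normalization has a fixed stabilizer $\epsilon_0>0$. The weights $\theta$ include the head.

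The training data are embeddings $x_1,\dots,x_T\in\mathbb R^D$, split into sequences in any fixed way, with fixed labels $\ell_1,\dots,\ell_T$. The test input is one embedding $x'$. A *box* of inputs is a product of compact intervals of positive length.

**Definition 2.1 (Two-step fine-tuning).** Fix a learning rate $\eta>0$. Starting from $\theta$, take two gradient steps on the summed cross-entropy loss, keeping the head frozen as TinT does. Then $F_\theta(x_1,\dots,x_T,x')$ is the updated model's log-odds, on input $x'$, of the word $\ell_T$ against another fixed word.

This is the case $N=2$ of the $N$-step fine-tuning of Panigrahi et al. Our results hold both for the true gradient and for TinT's simulated gradient, with its finite-difference step sent to zero. The latter stops gradients at attention scores and freezes the query, key and normalization-scale parameters.

### 2.2 Simulators

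The simulator reads any fixed number of constant prefix embeddings, then $x_1,\dots,x_T,x'$, and then possibly some scratch tokens. A scratch token is constant or is a function of the preceding position's final state. The output $G_w$ is read from the last position.

In each layer, every position computes queries, keys and values from its state. A head at position $i$ returns

$$\frac{\sum_t\omega_{it}e^{\langle q_i,k_t\rangle}v_t}{\sum_t\omega_{it}e^{\langle q_i,k_t\rangle}}\qquad\text{or}\qquad\sum_t\omega_{it}\langle q_i,k_t\rangle v_t .$$

Here $\omega\ge0$ is a fixed mask for that head, with $\omega_{ii}>0$. The position then updates its state using the head outputs. The simulator is *causal* if $\omega_{it}=0$ whenever $t>i$.

All token-wise maps may depend on the layer, the position, and a weight vector $w$ of fixed finite dimension. We require only that they be *tame*: definable, jointly in $w$ and their input, in one o-minimal expansion of the real exponential field. This covers MLPs of any size with ReLU, GeLU or SiLU, as well as normalization, gating and argmax. Some restriction is necessary, since an arbitrary map can pack many real numbers into one.

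**Definition 2.2 (Cache width).** The cache width is $W=\sum(d_k+d_v)$, where $d_k$ and $d_v$ are a head's key and value dimensions and the sum runs over all heads in all layers. The positions from $x_T$ onward are *late*, and the others are *early*. We write $r$ for the number of late positions.

### 2.3 What can be simulated

**Proposition 2.3.** For every $\theta$, the following simulators exist, with no scratch tokens.

1. A causal simulator with $W=T(D+1)$ that approximates $F_\theta$ uniformly on any box, to any accuracy.
2. A simulator with bidirectional attention on the training tokens that computes $F_\theta$ exactly, with $W$ independent of $T$.
3. A causal simulator that computes the one-step analogue of $F_\theta$ exactly, with $W$ independent of $T$.

By part 1, Theorem 1.1 is tight for $r=2$, up to a factor that tends to $4$ as $T$ and $D$ grow. By parts 2 and 3, the growth with $T$ requires both the causal mask and the second step.

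## 3 Reading from the Cache

Write $a=(x_1,\dots,x_{T-1})$ and $z=x_T$. The early keys and values depend only on $a$, and late positions reach them only through queries. We therefore study how the influence $\nabla_aF_\theta$ of the early tokens varies with $z$.

**Definition 3.1 (Cacheable maps).** A map $\gamma:Z\to\mathbb R^n$ is *$(m,m')$-cacheable* if there is an $N$ with the following property. For every $\varepsilon>0$, there is a map $\Psi:\mathbb R^m\times\mathbb R^{m'}\to\mathbb R^n$ such that:

- each coordinate of $\Psi(q,\lambda)$ is a polynomial of degree at most $3$ in $q$, $\lambda$ and $N$ exponentials $e^{\langle\kappa_1,q\rangle},\dots,e^{\langle\kappa_N,q\rangle}$;
- every $\gamma(z)$ lies within $\varepsilon$ of the image of $\Psi$.

The coefficients and the vectors $\kappa_i$ may depend on $\varepsilon$.

**Lemma 3.2.** Suppose the conclusion of Theorem 1.1 fails for a causal simulator on a box $Q$. Then, for almost every $(a,x')$ in the corresponding factor of $Q$, the map $z\mapsto\nabla_aF_\theta(a,z,x')$ is $(m,m')$-cacheable on the remaining factor, with $2m+m'\le2rW$.

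Here $q$ lists the late queries, and $\lambda$ lists the sensitivities of the output to their answers. Since both are now free variables, the simulator's depth and token-wise maps play no further role.

## 4 Exponential Rank

**Why counting is not enough:** Once $a$ and $x'$ are fixed, $\nabla_aF_\theta$ has only $D$ free variables, while $\Psi$ may have very many coefficients. What limits $\Psi$ is that all of its exponents are linear combinations of $m$ quantities. We need to measure how many independent exponents the target uses.

An *elementary program* is a straight-line program with real constants, addition, multiplication, exponentiation, and reciprocals and square roots of quantities that are everywhere positive. Every value it computes is a real-analytic function of the input.

**Definition 4.1 (Exponential rank).** Let an elementary program compute $\gamma(z)$, and let $u(z)\in\mathbb R^M$ list the arguments of its exponential gates. *Twist* the program by adding a new variable $\tau_g$ to the argument of gate $g$, and call the output $\gamma^\tau$. Set

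$$J(z)=\partial_\tau\gamma^\tau(z)\big|_{\tau=0},\qquad U=\operatorname{span}\{u(z)-u(z')\}_{z,z'}\subseteq\mathbb R^M .$$

The *exponential rank* of the program is $\max_z\dim J(z)U$.

For example, the obvious program for $(e^s,e^{s^2},\dots,e^{s^n})$ has rank $n$. The one for $(e^{c_1s},\dots,e^{c_ns})$ has rank at most $1$.

**Theorem 4.2.** Suppose an elementary program computes $\gamma:\mathbb R\to\mathbb R^n$, and $\gamma$ is $(m,m')$-cacheable on $[0,1]$. Then its exponential rank is at most $2m+m'$.

**Exact identities:** Ax's theorem forbids unexpected algebraic relations among exponentials of functions. We use it to show that the simulator can share at most $m$ independent exponents with the target. Each further unit of rank uses up one of the $m+m'$ free variables.

**Why don't large weights help?** A bound for exact identities would not cover TinT's own method, which takes finite differences with weights of size $1/\epsilon$. We handle all such limits together by letting the coefficients of $\Psi$ be transseries. Infinitely large and infinitely small exponents then contribute nothing new to the limit (Lemma D.1).

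## 5 Case Study: GPT-2

The map $F_\theta$ is computed by an elementary program in the weights and inputs. Its exponential gates occur in the forward passes: in attention, in the activations, and in the softmax over words. The backward passes reuse these values.

Differentiating gate by gate gives a program for $\nabla_aF_\theta$ with the same exponential gates, since the derivative of such a gate reuses its output. For the same reason, twisting commutes with this differentiation. Viewed as a program in $z$, it therefore has $J=\partial_\tau\nabla_aF^\tau_\theta|_{\tau=0}$.

**Lemma 5.1.** For some $(\theta,a,x')$, this program has exponential rank at least $\rho:=(T-4)(D-1)$.

The witness sets all weights inside the blocks to zero. The first step writes $z$ into a bias. In the second step, layer normalization turns that bias into $D-1$ new exponents for every training token.

**Proof of Theorem 1.1.** Form the matrix with columns $J(z_0)(u(z_i)-u(z_0))$ for $1\le i\le\rho$. By Lemma 5.1, one of its $\rho\times\rho$ minors, $\mu(\theta,a,x',z_0,\dots,z_\rho)$, is not identically zero. This minor is real-analytic on the whole space. So the set of $\theta$ for which $\mu(\theta,\cdot)\equiv0$ is closed and has measure zero.

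Fix any other $\theta$, and suppose the conclusion fails on $Q$. Almost every $(a,x')$ satisfies both Lemma 3.2 and $\mu(\theta,a,x',\cdot)\not\equiv0$. Fix such a pair.

By analyticity, there are $z_0,\dots,z_\rho$ with $\mu\ne0$ arbitrarily near the center of the $z$-factor of $Q$. Choose them so near that the Lagrange polynomial curve with $z(i/\rho)=z_i$ stays in that factor on $[0,1]$.

The program $s\mapsto\nabla_aF_\theta(a,z(s),x')$ then has exponential rank at least $\rho$ and is cacheable on $[0,1]$. Theorem 4.2 gives $\rho\le2m+m'\le2rW$, a contradiction. ∎

## 6 Related Work

**Gradient-based learning in context:** Akyürek et al. (2023), von Oswald et al. (2023) and Giannou et al. (2023) simulate the training of simpler models, and Panigrahi et al. (2023) reach transformers. Ding et al. (2023) show that the causal mask turns a particular linear-attention construction for regression into online gradient descent. Theorem 1.1 applies to every construction in the class of §2.2.

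**Lower bounds for causal transformers:** The closest earlier result is that of Chen, Peng and Wu (2024). For small $L$, they give a composition task on $T$ tokens for which $L$-layer decoders need width times precision at least $T^{2^{-4L}}$. We use their observation that early positions answer queries without remembering them. Our bound is linear in $T$ and tight, and it holds for one task at all depths and precisions. Their theorem concerns discrete tokens, so ours does not imply it.

**Infinite precision:** Kozachinskiy et al. (2026) prove multi-layer bounds for recurrent models and causal linear attention. Dooley et al. (2026) study real-valued softmax transformers through VC dimension. He and Yu (2026) bound the total dimension of a continuous state that represents an attention history exactly. Our bound is on the state of each token.

**Algebraic complexity:** Differentiating a computation to bound its cost goes back to Abelson (1980) and Baur and Strassen (1983). Replacing approximation by computation over formal series is standard in border complexity (Bürgisser et al., 1997). The twists in Definition 4.1 are dual to the differential forms in the proof of Ax (1971).

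## 7 Discussion

At arbitrary accuracy, a causal simulator must pay for the second gradient step in cache width or in scratch tokens. Their product must grow linearly with the training context. The bidirectional mask is therefore essential to the efficiency of a multi-step construction like TinT in this regime.

The result has limits. The error floor depends on the problem, the box and the simulator architecture, and it may be extremely small. We do not rule out cheaper simulation at a fixed tolerance, or on a finite set of embeddings. "Almost every $\theta$" does not certify a particular checkpoint. Finally, the upper bounds use general tame maps, so tightness refers to the cache and not to the parameter count. A quantitative error floor is the main open question.

## Brief overview of the appendix

Appendix A states the published results that we use. Appendices B to E prove Proposition 2.3, Lemma 3.2, Theorem 4.2 and Lemma 5.1, in that order.

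## A Notation and cited results

**Fact A.1 (Tameness; van den Dries, 1998).** In an o-minimal expansion of the real field, a definable map is $C^1$ and has locally constant rank outside a closed null set. For a definable family of functions of one variable, there is a $B$ such that each member is $C^1$ and monotone on the intervals left after deleting at most $B$ points.

The functions $\exp$ and $\operatorname{erf}$ are definable in a common o-minimal structure (Speissegger, 1999).

**Fact A.2 (Ax, 1971; Kirby, 2008, Theorem 1.2 and §3).** There is a closure operator $\operatorname{ecl}$ on $\mathbb R$, of finite character, that takes countable sets to countable subfields closed under $\exp$. If $C=\operatorname{ecl}(C)$ and $y_1,\dots,y_k$, with $k\ge1$, are $\mathbb Q$-linearly independent modulo $C$, then

$$\operatorname{td}C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+1 .$$

Throughout, $\operatorname{td}$ denotes transcendence degree over $C$.

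**Fact A.3 (Transseries; van den Dries et al., 1997; see Aschenbrenner et al., 2011, §1).** The real ordered exponential field has an elementary extension $\mathbb T$ with the following properties. It is an ordered subfield of a Hahn field $\mathbb H$ of formal series $\sum_{\mathfrak m\in\mathfrak M}c_{\mathfrak m}\mathfrak m$ with real coefficients. It contains the nontrivial monomial group $\mathfrak M$. Its elements have countable support. On infinitesimals, $\exp$ is given by its Taylor series.

An element $f\in\mathbb H$ is *finite* if $|f|$ is bounded by a real number. Its standard part $\operatorname{st}f$ is then its coefficient of the monomial $1$. For $f\in\mathbb T$, the leading monomial of $e^f$ is $1$ exactly when $f$ is finite, and in that case $\operatorname{st}e^f=e^{\operatorname{st}f}$.

## B Upper bounds

**Proof of Proposition 2.3.** For part 1, use one layer with $T$ heads. Head $t$ has scalar key $1$ at position $t$ and $0$ elsewhere. Its query is a weight $w$, and its values are the input embeddings. As $w\to\infty$, the test position receives $x_1,\dots,x_T$, uniformly on boxes. It then applies the continuous tame map $F_\theta$.

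Parts 2 and 3 use forward-mode differentiation, as in Williams and Zipser (1989). Suppose every training position knows the current auxiliary weights. It stores each activation together with its derivatives in those weights, which we mark with dots. Token-wise layers need no communication. For an attention output $o_i=\sum_t\alpha_{it}v_t$,

$$\dot o_i=\sum_t\alpha_{it}\big[\dot v_t+(\dot q_i\cdot k_t+q_i\cdot\dot k_t)(v_t-o_i)\big].$$

The simulated gradient keeps only the first term. In either case, $o_i$ and $\dot o_i$ are determined by local data and the $\alpha$-averages of $\dot v_t$ and $(1,k_t,\dot k_t)\otimes(1,v_t)$. One causal head supplies these averages, and its dimensions do not depend on $T$.

Each training position thus obtains the gradient of its own loss term, and a head with uniform attention sums these gradients. Under a causal mask the sum reaches the test position, which proves part 3. Under a bidirectional mask it reaches every training position, so the procedure can be repeated. This proves part 2. ∎

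## C From simulators to cacheable maps

**Proof of Lemma 3.2.** By assumption, there are weights $w_i$ such that $h_i=G_{w_i}-F_\theta$ satisfies $\Pr[|h_i|>1/i]\le1/i$.

**Convergence of gradients:** By Fact A.1, each axis-parallel line splits into at most $B+1$ intervals on which $h_i$ is $C^1$ and monotone. The bound $B$ is independent of $i$ and of the line. On each interval, the integral of $|h_i'|$ over $\{|h_i|\le1/i\}$ is at most $2/i$. By Fubini's theorem, for every coordinate $j$,

$$\int_{Q\cap\{|h_i|\le1/i\}}|\partial_jh_i|=O(1/i).$$

So $\nabla_ah_i\to0$ in measure. After passing to a subsequence, the convergence holds almost everywhere.

**Form of the simulator's gradient:** Fix $w$. Number the head evaluations at late positions $c=1,2,\dots$ in order of computation. Evaluation $c$ has a query $q_c$. It sees the early positions only through $s_c=S_c(q_c;a)$, where

$$S_c(q;a)=\sum_{t\text{ early}}\omega_{ct}\,e^{\langle q,k_{ct}(a)\rangle}\,\big(v_{ct}(a),1\big).$$

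For a linear head, $S_c$ is the corresponding linear sum. The query $q_c$ is a function of $(z,x',s_1,\dots,s_{c-1})$. The output $G_w$ is a function of $z$, $x'$ and all the $s_c$.

Outside a closed null set of inputs, the keys, values, queries and output are $C^1$, and each map $(z,x',s_1,\dots,s_c)$ has locally constant rank. By the rank theorem, a $C^1$ function of the input that factors through such a map has zero derivative along the kernel of that map's differential.

At such an input, take a direction in $a$ that is annihilated by every partial Jacobian $\partial_aS_c(q_c;a)$, where $q_c$ is held fixed. If $s_1,\dots,s_{c-1}$ have zero derivative in this direction, then so does $q_c$, and hence so does $s_c$. By induction, so does $G_w$. Therefore $\nabla_aG_w$ lies in the row span of these Jacobians:

$$\nabla_aG_w=\sum_c\partial_aS_c(q_c;a)^\top\lambda_c\quad\text{for some vectors }\lambda_c .$$

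For fixed $a$ and $w$, the right side is a map $\Psi(q,\lambda)$ of the form in Definition 3.1. The number $N$ depends only on the architecture. We can take $m=r\sum d_k$ and $m'=r\sum(d_v+1)$, so $2m+m'\le2rW$.

**Conclusion:** For almost every $(a,x')$, we obtain maps $\Psi_i$ such that the distance from $\nabla_aF_\theta(a,z,x')$ to the image of $\Psi_i$ tends to zero for almost every $z$. These distances are equicontinuous functions of $z$ on a compact box, so they tend to zero uniformly. ∎

## D Exponential rank of cacheable curves

Let $\gamma$ be as in Theorem 4.2.

### D.1 Passing to the limit

**Lemma D.1.** There is a countable field $C=\operatorname{ecl}(C)$, containing the program's constants, with the following property. For every $s\in[0,1]$, there are real numbers $y_1,\dots,y_k$, with $k\ge0$, such that:

1. they are $\mathbb Q$-linearly independent modulo $C$;
2. they span a $C$-subspace of $\mathbb R/C$ of dimension at most $m$;
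3. $\operatorname{td}C(\gamma(s),y,e^y)\le m+m'+k$.

**Proof.** For fixed $N$, cacheability is a first-order statement about the real exponential field. It therefore holds in $\mathbb T$, where we take $\varepsilon$ infinitesimal. This gives a single map $\Psi$ whose coefficients and vectors $\kappa_i$ lie in $\mathbb T$.

Choose a countable subfield $K\subset\mathbb T$ such that:

- $K$ contains these data and the program's constants;
- $K$ is closed under $\exp$ and under $\log$ of positive elements;
- $K$ contains all coefficients and monomials of its elements;
- $C=K\cap\mathbb R$ is $\operatorname{ecl}$-closed.

Such a field is obtained by repeating these closure operations countably many times.

Fix a real $s\in[0,1]$. There are $q,\lambda$ over $\mathbb T$ with $\Psi(q,\lambda)$ finite and $\operatorname{st}\Psi(q,\lambda)=\gamma(s)$.

**Sorting the exponents:** Let $\Lambda$ be the $K$-span of $1,q_1,\dots,q_m$. Let $E\subseteq\Lambda$ be the $\mathbb Q$-span of $K$ and the exponents $\langle\kappa_i,q\rangle$. Write $E_{\rm fin}$ and $E_0$ for the finite and the infinitesimal elements of $E$. Since $E/K$ is finite-dimensional over $\mathbb Q$, we can choose:

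- $f_1,\dots,f_k\in E_{\rm fin}$ forming a $\mathbb Q$-basis of $(K+E_{\rm fin})/(K+E_0)$;
- $g_1,\dots,g_l\in E$ forming a $\mathbb Q$-basis of $E/(K+E_{\rm fin})$.

Put $y_i=\operatorname{st}f_i$. If a rational combination of the $y_i$ lies in $C$, then the same combination of the $f_i$ lies in $K+E_0$, so the combination is trivial. This proves (1).

Finite elements of $\Lambda$ whose standard parts are $C$-independent are themselves $K$-independent. Indeed, we could divide a $K$-relation by its coefficient of largest absolute value and take standard parts. So $1,y_1,\dots,y_k$ span a $C$-space of dimension at most $m+1$. This proves (2).

**Two kinds of derivations:** Let $\mathfrak m_j$ be the leading monomial of $e^{g_j}$. Suppose $\prod_j\mathfrak m_j^{n_j}=\mathfrak n\in K$ for integers $n_j$. Then $\sum_jn_jg_j-\log\mathfrak n$ is a finite element of $E$, so every $n_j$ is zero.

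Since $(\mathbb R,+)$ is divisible, there are therefore homomorphisms $\chi_j:\mathfrak M\to\mathbb R$ that vanish on $\mathfrak M\cap K$ and satisfy $\chi_j(\mathfrak m_{j'})=\delta_{jj'}$. Define

$$\partial_j\sum c_{\mathfrak m}\mathfrak m=\sum\chi_j(\mathfrak m)\,c_{\mathfrak m}\mathfrak m .$$

Suppose (3) fails. Then there are $b>m+m'+k$ elements $p_1,\dots,p_b$, taken from the coordinates of $\Psi(q,\lambda)$, the $f_i$ and the $e^{f_i}$, whose standard parts are algebraically independent over $C$. Choose field derivations $\Delta_1,\dots,\Delta_b$ of $\mathbb R$ over $C$ with $\Delta_i(\operatorname{st}p_{i'})=\delta_{ii'}$. Extend them to $\mathbb H$ coefficient by coefficient.

All the $\Delta_i$ and $\partial_j$ are derivations of $\mathbb H$. They vanish on $K$, do not enlarge supports, and commute with formal infinite sums. Differentiating the Taylor series shows that any $\mathbb H$-linear combination $\Delta$ of them satisfies

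$$\Delta e^h=e^h\Delta h\qquad\text{for every infinitesimal }h\in\mathbb T.\tag{$*$}$$

**Counting equations:** We have $b+l$ derivations. The list $q,\lambda,e^{f_i},e^{g_j}$ has only $m+m'+k+l$ entries. So some combination

$$\Delta=\sum_i\alpha_i\Delta_i+\sum_j\beta_j\partial_j,$$

with coefficients in $\mathbb H$ that are not all zero, vanishes on the whole list. Rescale so that every coefficient is finite and one equals $1$.

The kernel of $\Delta$ is a field containing $K$ and $\Lambda$. By $(*)$, it contains $e^h$ for all $h\in E_0$. For every $f\in E$, some positive integer power of $e^f$ lies in the group generated by $\exp K$, $\exp E_0$, the $e^{f_i}$ and the $e^{g_j}$. Hence $\Delta e^f=0$.

It follows that $\Delta p_i=0$ for all $i$. Taking standard parts, and using $\chi_j(1)=0$, gives $\operatorname{st}\alpha_i=0$.

Next, $\Delta_ie^{g_j}/e^{g_j}$ is finite, and $\partial_{j'}e^{g_j}/e^{g_j}$ has standard part $\delta_{jj'}$. So $\Delta e^{g_j}=0$ gives $\operatorname{st}\beta_j=0$. Every coefficient is thus infinitesimal, which contradicts the rescaling. ∎

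### D.2 Proof of Theorem 4.2

Take $C$ from Lemma D.1. Choose $s\in[0,1]\setminus C$ such that $\dim J(s)U$ is maximal and

$$\text{if }c\in C^M\text{ and }c\cdot u(s)\in C,\text{ then }c\perp U.\tag{$**$}$$

These conditions exclude only countably many $s$, because $C$ is countable and a nonzero analytic function on $\mathbb R$ has countably many zeros. By Fact A.2 with $k=1$, the number $s$ is transcendental over $C$.

Take $y_1,\dots,y_k$ from the lemma. Inside $\mathbb R/C$, let $X$ be the $\mathbb Q$-span of the $u_g(s)$, and let $Y$ be the $\mathbb Q$-span of the $y_i$. Put $p=\dim X$ and $p'=\dim(X\cap Y)$. If $p=0$, then $U=0$ by $(**)$ and we are done. Assume $p\ge1$.

**Comparing two fields:** Let $\mathcal A$ and $\mathcal B$ be the relative algebraic closures in $\mathbb R$ of $C(s,e^{u(s)})$ and $C(s,\gamma(s),y,e^y)$, respectively. The field $\mathcal A$ contains every value that the program computes at $s$.

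We have $\operatorname{td}\mathcal A\le p+1$ by construction, and equality holds by Fact A.2. Lemma D.1 and Fact A.2 also give

$$\operatorname{td}\mathcal B\le m+m'+k+1,\qquad\operatorname{td}\mathcal A\mathcal B\ge p+k-p'+1 .$$

By submodularity of transcendence degree,

$$\operatorname{td}(\mathcal A\cap\mathcal B)\le m+m'+p'+1 .$$

This intersection contains $s$ and $\gamma(s)$. It also contains $\xi$ and $e^\xi$ whenever the class of $\xi$ lies in $X\cap Y$.

**Derivations are twists:** The derivations $\Delta:\mathcal A\to\mathbb R$ over $C(s)$ form a real vector space of dimension $p$. Each one defines a $\mathbb Q$-linear map on $X$,

$$\tau_\Delta(\xi)=e^{-\xi}\Delta e^\xi-\Delta\xi .$$

At an exponential gate, $\Delta e^{u_g}=e^{u_g}\big(\Delta u_g+\tau_\Delta(u_g)\big)$. At every other gate, $\Delta$ obeys the chain rule. The derivative with respect to a twist obeys the same recursion, so

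$$\Delta\gamma(s)=J(s)\,\big(\tau_\Delta(u_g(s))\big)_g .$$

If $\tau_\Delta=0$, the recursion shows that $\Delta$ vanishes on every gate value, and hence on $\mathcal A$. Comparing dimensions, $\Delta\mapsto\tau_\Delta$ is an isomorphism onto $\operatorname{Hom}_{\mathbb Q}(X,\mathbb R)$.

The linear map $\Delta\mapsto(\Delta\gamma(s),\,\tau_\Delta|_{X\cap Y})$ depends only on the restriction of $\Delta$ to $\mathcal A\cap\mathcal B$. So it has rank at most $m+m'+p'$. Its second component has rank $p'$. On the kernel of that component, the first component therefore has rank at most $m+m'$. In other words,

$$\dim J(s)\mathcal R^\perp\le m+m',\qquad\text{where }\mathcal R=\{c\in\mathbb Q^M:\ c\cdot u(s)+C\in X\cap Y\}$$

and the orthogonal complement is taken in $\mathbb R^M$.

**Shared exponents cost at most $m$:** By Lemma D.1(2), we can choose at most $m$ vectors $c^j\in\mathcal R$ whose values $c^j\cdot u(s)$ span all the values $c\cdot u(s)$, $c\in\mathcal R$, over $C$ and modulo $C$. By $(**)$, every $c\in\mathcal R$ differs from a linear combination of the $c^j$ by a vector orthogonal to $U$.

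Hence $U\cap\mathcal R^\perp$ has codimension at most $m$ in $U$, and $\dim J(s)U\le2m+m'$. ∎

## E The witness

**Proof of Lemma 5.1.** Number the words so that $\ell_T=1$ and the comparison word is $V$. Let $\iota:\mathbb R^D\to\mathbb R^V$ pad a vector with zeros. Let $P$ be the orthogonal projection onto $H=\mathbf 1^\perp\subset\mathbb R^D$, and put $d=D-1$. The normalization map is

$$\nu(v)=Pv/\sigma(v),\qquad\sigma(v)^2=|Pv|^2/D+\epsilon_0 .$$

Its Jacobian $\nu'$ is bounded and symmetric, and it annihilates $\mathbf 1$.

**Reduction to one bias:** Set every parameter inside the blocks to zero. Give the final normalization scale $R\mathbf 1$ and shift $0$. Take the head to be $\delta\iota/R$, where $R,\delta>0$.

Each sublayer's output projection has a zero matrix and a zero input. So the only block parameters that receive a gradient, under either rule, are the $2L$ output biases. Their sum $b$ is trained at rate $\eta'=2L\eta$. All exponents inside the blocks are identically zero, so only the gates of the softmax over words contribute to $JU$.

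After dividing the final scale and shift by $R$, the model no longer depends on $R$, except that these two parameters are trained at rate $\eta/R^2$ or frozen. The columns $J(z_0)(u(z_i)-u(z_0))$ are continuous in this rate at $0$. A minor that is nonzero at rate $0$ is therefore nonzero for large $R$. So we may treat the final scale and shift as frozen.

The logits on input $x$ are now $\delta\iota\nu(x+b)$. With a twist $\tau\in\mathbb R^V$, token $t$ contributes the following gradient at $v=x_t+b$:

$$g_t(v,\tau)=\delta\,\nu'(v)\,\iota^\top\big(\operatorname{softmax}(\delta\iota\nu(v)+\tau)-e_{\ell_t}\big).$$

Twisting only the second step, we have

$$b_1=-\eta'\sum_tg_t(x_t,0),\qquad b_2=b_1-\eta'\sum_tg_t(x_t+b_1,\tau_t),\qquad F^\tau=\delta\,\nu_1(x'+b_2).$$

Both $b_1$ and $b_2$ lie in $H$, and $b_1=O(\delta)$.

**Choice of inputs:** Let $A(v)$ be the Hessian of $\nu_1$. By symmetry of $\nu'$, it is also the Jacobian of $\nu'(v)e_1$. Put $e=Pe_1$. For $v\in H$, its restriction to $H$ is

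$$A(v)=-\frac{ev^\top+ve^\top+(e\cdot v)I}{D\sigma^3}+\frac{3(e\cdot v)\,vv^\top}{D^2\sigma^5}.$$

At $v=e$, the eigenvalue along $e$ is $-3\epsilon_0|e|^2/(D\sigma^5)$. On the orthogonal complement it is $-|e|^2/(D\sigma^3)$. So we can fix distinct points $x_1,\dots,x_T\in H$ near $e$ such that every $A(x_t)$ is invertible on $H$.

We evaluate $J$ at $z_0=x_T$, with $\delta$ sufficiently small. We fix $x'$ to be the value of $-b_2$ at these inputs and $\tau=0$.

**The space $U$ is large:** The only exponents that vary with $z$ are $\delta\nu(x_t+b_1(z))$ for $t<T$, and the last token's logits in the two steps. Thus $U\subseteq H^{T-1}\times H^2$. We claim that $U$ projects onto $H^{T-1}$.

If it does not, there are $h_t\in H$, with some $h_j\ne0$, such that $\sum_{t<T}h_t\cdot\nu(x_t+b_1(z))$ is constant in $z$. At $z_0$,

$$\partial_zb_1=\eta'\delta A(x_T)+O(\delta^2),$$

which maps onto $H$. So $b_1(z)$ covers an open subset of $H$. By analyticity, $\sum_{t<T}h_t\cdot\nu(x_t+b)$ is constant for all $b\in H$.

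Choose $v\in H$ such that the numbers $v\cdot x_t$ are distinct and $v\cdot h_j\neq0$. Along the line $b=\zeta v$, the sum becomes

$$\sum_{t<T}\frac{h_t\cdot(x_t+\zeta v)}{\sqrt{|x_t+\zeta v|^2/D+\epsilon_0}} .$$

The real quadratics under the square roots are distinct, have the same leading coefficient, and have no real zeros. So no two of them share a complex zero. Continue the sum analytically toward a zero of the $j$th quadratic. The $j$th term is unbounded, since its numerator vanishes only at a real point, while the other terms stay bounded. This contradiction proves the claim.

Since $\dim U\ge(T-1)d$, the subspace $U_0=U\cap(H^{T-1}\times\{0\})$ has dimension at least $(T-3)d$.

**The map $J$ is nearly injective:** Consider a second-step twist $\tau_t=\iota h_t$, with $h_t\in H$ for $t<T$. Define $\varphi(v)\in H$ by

$$\varphi(v)\cdot h=e_1\cdot\partial_\tau g_t(v,0)\,\iota h\qquad(h\in H).$$

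This does not depend on $t$. The Jacobian of softmax at $0$ is $I/V-\mathbf{1}\mathbf{1}^\top/V^2$, so

$$\varphi(v)=\frac\delta V\,\nu'(v)e_1+O(\delta^2),\qquad B_t:=\varphi'(x_t+b_1)=\frac\delta V A(x_t)+O(\delta^2).$$

For small $\delta$, each $B_t$ is invertible on $H$.

Since $\nu$ is odd, $\nu''(0)=0$. Also $\nu'(0)=P/\sqrt{\epsilon_0}$. Our choice $x'+b_2=0$ therefore makes $J(z_0)h$ a fixed nonzero multiple of

$$\nabla_a\sum_{t<T}\varphi(x_t+b_1)\cdot h_t=\big(B_t^\top h_t\big)_{t<T}+(\partial_ab_1)^\top\sum_{t<T}B_t^\top h_t .$$

As linear maps of $h\in H^{T-1}$, the first term is injective and the second has rank at most $d$. Hence

$$\dim J(z_0)U\ \ge\ \dim U_0-d\ \ge\ (T-4)(D-1).\qquad∎$$
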